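# Group regret-free truth-telling voting rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arribillaga, Bonifacio and Fernandez exhibit many voting rules under which no single agent, on learning the winner, regrets having told the truth. We ask whether the same can be guaranteed to coalitions, on the domain of all strict preferences. With three alternatives it can: for every number $n$ of agents there is an anonymous and efficient group regret-free truth-telling rule under which vetoing an alternative takes at least $n/3$ agents. Three is the limit. Under any group regret-free truth-telling rule on $m$ alternatives, all but at most three alternatives can each be vetoed by some coalition of at most $600m^3$ agents, however large the electorate. No other axiom is assumed. For anonymous rules the bound improves to $7m$. If $m\ge4$ and $n>m^2-m+1$, no group regret-free truth-telling rule is both anonymous and neutral.

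## 1 Introduction

A voter who learns only the winner of an election often cannot tell whether a different ballot would have served her better. Regret-free truth-telling (Fernandez, 2020) turns this into an incentive requirement: any misreport that might have improved the observed outcome might also have worsened it. Arribillaga, Bonifacio and Fernandez (2022) show that this requirement escapes the theorem of Gibbard (1973) and Satterthwaite (1975). For instance, negative plurality with a fixed tie-breaking order satisfies it whenever there are $n\ge m-1$ agents and $m$ alternatives.

In a large election, however, it is usually a party or a faction that asks afterwards whether it should have voted differently. We say that a coalition regrets truth-telling if some joint misreport might have benefited all its members and, given the observed winner, could not have hurt any of them. A rule is *group regret-free truth-telling* if this never happens. Does the escape from the Gibbard–Satterthwaite theorem survive?

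For three alternatives it does. Discard every alternative that about a third of the agents, or more, rank last, and let the majority decide if two remain. This rule is anonymous, efficient and group regret-free truth-telling for every $n$, and no coalition with fewer than $n/3$ agents can veto anything (Theorem 1).

Our main result is that nothing comparable exists for four alternatives. Under every group regret-free truth-telling rule, each alternative, with at most three exceptions, can be vetoed by a coalition whose size is bounded independently of $n$ (Theorem 2). We assume no anonymity, neutrality, efficiency or monotonicity. In particular, with $m\ge4$ fixed and $n$ large, no such rule always elects an alternative that 99% of the agents rank first. Under negative plurality, by contrast, every veto takes more than $n/m-1$ agents.

For anonymous rules we obtain more (Theorem 3). Outside a fixed set of three alternatives, nothing can win if $7m$ agents rank it last. An anonymous strategy-proof rule chooses between at most two alternatives. In large electorates, replacing strategy-proofness by the absence of group regret thus gains essentially one more.

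### 1.1 Related literature

The individual property is a case of immunity to dominating manipulation under partial information (Conitzer, Walsh and Xia, 2011), with the winner as the information (Reijngoud and Endriss, 2012; Endriss et al., 2016). Arribillaga, Bonifacio and Fernandez (2022) study it for tops-only, maxmin, scoring and Condorcet consistent rules, and give characterizations for two agents and three alternatives. Veselova and Karabekyan (2023) consider like-minded coalitions that react to poll information, and compare the manipulability of particular rules. Slinko and White (2014) study a different risk, namely that a manipulator does not know which like-minded voters will follow her.

The closest general result we know is due to Arribillaga, Bonifacio and Fioravanti (2026), who study obvious manipulations by groups. With $m\ge3$, they show that such manipulations exist under all non-dictatorial onto tops-only rules. They also exist under all rules satisfying the majority criterion when $n\ge3$ and $(n,m)\ne(4,3)$. Our requirement is more demanding than theirs, and our theorem covers all rules. Remark 1 identifies the additional force that regret provides.

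We use the language of coalitional veto power and cyclic profiles from Moulin (1981) and Moulin and Peleg (1982). One step of the main proof adapts the expansion and contraction arguments used to prove Arrow's theorem (see Sen, 1986).

Section 2 gives the definitions. Section 3 treats three alternatives, Section 4 treats four or more, and Section 5 summarizes. The proofs of the theorems are in the Appendix.

## 2 Preliminaries

### 2.1 Model

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of *agents*, and let $X$ be a set of $m\ge3$ *alternatives*. Let $\mathcal P$ be the set of all strict preferences over $X$. We list preferences from best to worst. For a profile $P\in\mathcal P^n$ and a coalition $S\subseteq N$, we write $P=(P_S,P_{-S})$. The cells of a partition may be empty.

A *rule* is a function $f:\mathcal P^n\to X$, not necessarily onto. It is *anonymous* if permuting the agents does not change the outcome. It is *neutral* if permuting the alternatives permutes the outcome accordingly. It is *efficient* if no alternative is ever unanimously preferred to the outcome.

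A subprofile $P_S$ *vetoes* $T\subseteq X$ if $f(P_S,P_{-S})\notin T$ for every $P_{-S}$. Coalition $S$ *can veto* $T$ if it has such a subprofile. We identify $x$ with $\{x\}$. Two facts are used without mention. A superset of a coalition that can veto $T$ can also veto $T$. If two disjoint coalitions can veto $T$ and $T'$ respectively, their union can veto $T\cup T'$.

### 2.2 Group regret-free truth-telling

**Definition 1.** A rule $f$ is **group regret-free truth-telling** if, for each nonempty $S\subseteq N$, each $P$, and each $P'_S$ such that $f(P'_S,P_{-S})\,P_i\,f(P)$ for all $i\in S$, there are $P^\star_{-S}$ and $j\in S$ such that
$$f(P_S,P^\star_{-S})=f(P)\quad\text{and}\quad f(P)\,P_j\,f(P'_S,P^\star_{-S}).$$

For $|S|=1$ this is regret-free truth-telling. For $S=N$ it says that no alternative in the range of $f$ is unanimously preferred to the outcome. The requirement is lenient: a single scenario that hurts a single member is enough to dismiss a misreport.

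## 3 The case of three alternatives

Fix three alternatives $a,b,c$, and consider only how the agents rank these three. Set
$$\ell_a=\lfloor n/3\rfloor+1,\qquad \ell_b=\ell_c=\lceil n/3\rceil .$$
Alternative $x$ is *rejected* if at least $\ell_x$ agents rank it last. Since $\ell_a+\ell_b+\ell_c\in\{n+1,n+2\}$, either one or two alternatives are rejected.

**Definition 2.** The **veto-majority rule** selects the alternative in $\{a,b,c\}$ that is not rejected, if there is only one. If there are two, it selects between them by majority, breaking ties alphabetically.

**Theorem 1.** *For all $n\ge2$ and $m\ge3$, the veto-majority rule is anonymous and group regret-free truth-telling, and no coalition with fewer than $n/3$ agents can veto $a$, $b$ or $c$. If $m=3$, the rule is efficient, and it is neutral when $n$ is divisible by neither 2 nor 3.*

*Proof.* See Appendix A.1. ∎

The idea is as follows. A coalition can replace the winner $x$ by a preferred alternative $y$ only by getting $x$ rejected. The agents who prefer $y$ to $x$ are at most half of the electorate, so they cannot also get the third alternative $z$ rejected. The misreport therefore risks electing $z$, which some member ranks below $x$.

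## 4 More than three alternatives

Group regret-free truth-telling does not force a dictatorship, nor does it confine the range to three alternatives.

**Example 1.** Let $n\ge3$ be odd, and let the majority choose between agent 1's two best alternatives. Suppose that $S$ profitably changes the outcome from $x$ to $y$. Its members already prefer $y$ to $x$, so they must change the pair being compared. Hence $1\in S$ and $P_1:y,x,\dots$, and the new pair is $\{y,z\}$ with $xP_1z$. The outsiders form a majority, since $x$ defeated $y$. If they all report $z,x,y,\dots$, then truth-telling yields $x$ and the misreport yields $z$. So this neutral and efficient rule is group regret-free truth-telling for every $m$.

**Example 2.** Let $X=\{a,b,c,d\}$ and $n\ge7$. Select the veto-majority winner, unless all agents prefer $d$ to it, in which case select $d$. This rule is anonymous, onto and group regret-free truth-telling (see Appendix A.1).

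In Example 1, agent 1 can veto any alternative. In Example 2, every agent can veto $d$. We now show that vetoes by small coalitions are unavoidable.

### 4.1 Two lemmas

An alternative that is never selected can be vetoed by the empty coalition. The theorems below therefore need proof only when the range has at least four elements. In this subsection and in Appendices A.2 and A.3, $f$ is group regret-free truth-telling, $X$ denotes its range, and $m=|X|\ge4$. When we specify a ranking of $X$, any other alternatives are inserted arbitrarily.

**Lemma 1.** *Let $P$ be a profile, $S$ a nonempty coalition, and $x,y$ distinct alternatives.*

1. *If $S$ can veto $T$ and all its members prefer every alternative in $X\setminus T$ to $x$, then $f(P)\ne x$.*
2. *If $f(P)=x$, all members of $S$ prefer $y$ to $x$, and $P'_S$ vetoes $X\setminus\{x,y\}$, then $f(P'_S,P_{-S})=x$.*
3. *If $f(P)=x$, the coalition of agents who prefer $x$ to $y$ can veto $y$.*

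*Proof.* If (1) or (2) failed, the vetoing subprofile would benefit all members of $S$ at $P$. It would also never produce an outcome that a member ranks below $x$. This contradicts Definition 1.

For (3), let $O$ be the coalition in question, and suppose it cannot veto $y$. Let its members rank $y$ last. Some subprofile $Q$ of $N\setminus O$ then yields $y$. No other report of $O$ changes the outcome against $Q$, since that would be a profitable misreport with no risk. So $Q$ vetoes $X\setminus\{y\}$, and in particular $N\setminus O\neq\emptyset$. At $P$, all members of $N\setminus O$ prefer $y$ to $x$. This contradicts (1). ∎

**Remark 1.** Part (1) is the absence of the worst-case type of obvious group manipulation in Arribillaga, Bonifacio and Fioravanti (2026). By itself it cannot yield our results. Call $S$ *entitled* to $T$ if $|S|/n>|T|/m$. Moulin (1981) shows that every profile has an alternative $x$ such that no coalition entitled to a set $T$ unanimously prefers all of $X\setminus T$ to $x$. Take any rule that selects such an $x$. Under it, a coalition entitled to $T$ vetoes $T$ by ranking it at the bottom. If $n$ and $m$ are coprime and $\emptyset\neq T\neq X$, then either $S$ is entitled to $T$ or $N\setminus S$ is entitled to $X\setminus T$. So $S$ can veto $T$ exactly when it is entitled to it. This rule satisfies (1), yet every veto takes more than $n/m$ agents. The additional force of regret lies in part (2).

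Now fix $D\subseteq X$ such that $C=X\setminus D$ has at least three elements. For distinct $x,y\in C$, say that coalition $O$ **defends $x$ against $y$** if there is a profile at which

- every agent ranks all of $D$ below all of $C$,
- every agent outside $O$ prefers $y$ to $x$, and
- the outcome is $x$.

Every superset of $O$ then also defends $x$ against $y$.

**Lemma 2.**

1. *A coalition that defends $x$ against $y$ can veto $y$.*
2. *Arrange $C$ in a cycle, with $y^+$ the successor of $y$. For each partition $(G_y)_{y\in C}$ of $N$, some $G_y$ defends $y^+$ against $y$.*
3. *Let $x,y\in C$ be distinct. There is no partition $(O,O',R)$ of $N$ such that $O$ defends $x$ against $y$, $O'$ defends $y$ against $x$, $R$ can veto $C\setminus\{x,y\}$, and both $R\cup O$ and $R\cup O'$ can veto $X\setminus\{x,y\}$.*

*Proof.* Part (1) follows from Lemma 1(3).

For (2), let the members of $G_y$ rank $y^+,y^{++},\dots,y$, followed by $D$. By Lemma 1(1) with $S=N$, the outcome is in $C$, so it equals $y^+$ for some $y$. Every agent outside $G_y$ prefers $y$ to $y^+$.

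For (3), suppose there is such a partition, and let $P$ and $P'$ witness the two defenses. Thus $f(P)=x$ and $f(P')=y$. Let $Q_R$ rank $\{x,y\}$ at the top, then $D$, and $C\setminus\{x,y\}$ at the bottom.

We claim that $(P_O,Q_R)$ vetoes $X\setminus\{x,y\}$. Take any profile extending it. The outcome is not in $C\setminus\{x,y\}$, by Lemma 1(1) applied to $R$. It is not in $D$, by Lemma 1(1) applied to $R\cup O$, whose members all rank $x$ and $y$ above $D$. In the same way, $(P'_{O'},Q_R)$ vetoes $X\setminus\{x,y\}$.

Lemma 1(2), applied at $P$ to $O'\cup R$, now gives $f(P_O,P'_{O'},Q_R)=x$. Applied at $P'$ to $O\cup R$, it gives $f(P_O,P'_{O'},Q_R)=y$. This is a contradiction. ∎

Parts (1) and (2) with $D=\emptyset$ give a fact that we use repeatedly:

$$\text{in every partition }(A_x)_{x\in X}\text{ of }N,\text{ some }A_x\text{ can veto }x.\tag{V}$$

### 4.2 Arbitrary rules

**Theorem 2.** *Under any group regret-free truth-telling rule, all but at most three alternatives can each be vetoed by some coalition with at most $600m^3$ agents.*

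*Proof.* See Appendix A.2. ∎

By Theorem 1, "three" cannot be replaced by "two" for any $m\ge3$ and any bound independent of $n$.

The conflict is easiest to see for an anonymous and neutral rule on four alternatives, with $n$ large. By (V), about a quarter of the agents suffice to veto an alternative. Let $D$ be a single alternative. By Lemma 2(2), about a third of the agents defend some $x$ against some $y$. By symmetry, another third defend $y$ against $x$. The remaining third can veto one alternative, and together with either of the other groups it can veto two. This contradicts Lemma 2(3).

Without symmetry, coalitions cannot be compared by size. We show instead that a few agents can turn a coalition that has no veto into a defender. We then rearrange the electorate to find a second such set of agents, disjoint from the first.

**Corollary 1.** *Let $m\ge4$, $\frac12<\alpha<1$ and $n\ge600m^3/(1-\alpha)$. No group regret-free truth-telling rule selects an alternative whenever at least $\alpha n$ agents rank it first.*

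*Proof.* Some coalition with at most $(1-\alpha)n$ agents can veto some $x$. Let it do so while all other agents rank $x$ first. ∎

### 4.3 Anonymous rules

**Theorem 3.**

1. *Under any anonymous and group regret-free truth-telling rule, all but at most three alternatives can each be vetoed by a coalition with at most $7m$ agents.*
2. *If $m\ge4$ and $n>m^2-m+1$, no rule is anonymous, neutral and group regret-free truth-telling.*

*Proof.* See Appendix A.3. ∎

**Corollary 2.** *For each anonymous and group regret-free truth-telling rule there are three alternatives such that any other alternative is selected only at profiles where fewer than $7m$ agents rank it last.*

*Proof.* Combine Theorem 3(1), anonymity and Lemma 1(1). ∎

Suppose, for example, that $m$ is fixed and preferences are drawn independently from a fixed distribution with full support. Then the probability that the winner is not one of these three alternatives decreases exponentially in $n$.

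## 5 Summary

The table collects the results on group regret-free truth-telling rules.

| Setting | Further axioms | Conclusion | Result |
|---|---|---|---|
| $m=3$ | anonymous, efficient | a rule exists in which every veto takes at least $n/3$ agents | Th. 1 |
| $m=3$, $\gcd(n,6)=1$ | anonymous, neutral, efficient | a rule exists | Th. 1 |
| $m\ge4$ | none | all but three alternatives can be vetoed by at most $600m^3$ agents | Th. 2 |
| $m\ge4$ | anonymous | the same, with at most $7m$ agents | Th. 3(1) |
| $m\ge4$, $n>m^2-m+1$ | anonymous, neutral | no rule exists | Th. 3(2) |

We have not tried to optimize the bounds $600m^3$ and $7m$. We do not know whether the restriction on $n$ in Theorem 3(2) can be dropped.

## A Appendix

### A.1 Proof of Theorem 1 and verification of Example 2

Let $g$ be the veto-majority rule. Say that $x$ *beats* $y$ if it wins their majority comparison, including the tie-break. This happens exactly when at least $q_{xy}$ agents prefer $x$ to $y$, where $q_{xy}\in\{\lceil n/2\rceil,\lfloor n/2\rfloor+1\}$. An alternative is selected exactly when it is not rejected and beats every other alternative that is not rejected. Note that $n/3\le\ell_x\le\lceil n/2\rceil$ for each $x$.

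Let $P'=(P'_S,P_{-S})$. Suppose that $g(P)=x$, $g(P')=y$, and all members of $S$ prefer $y$ to $x$. Let $z$ be the third alternative. Let $L\supseteq S$ be the set of agents who prefer $y$ to $x$ at $P$.

No member of $S$ ranks $y$ last at $P$. Since $y$ is not rejected at $P'$, it is not rejected at $P$ either. Hence $x$ beats $y$ at $P$, so $|L|\le n/2$. The agents outside $L$ do not change their reports, so $x$ also beats $y$ at $P'$. Therefore $x$ is rejected at $P'$. This has two consequences.

- Let $p$ and $p'$ be the numbers of members of $S$ who rank $x$ last at $P$ and at $P'$. Then $p<p'\le|S|$. In particular, some member's true preference is $y,x,z$.
- At least $n/3$ agents rank $x$ last at $P'$, and all of them are in $L$. So at most $n/2-n/3<\ell_z$ members of $S$ rank $z$ last at $P'$.

Set $h=q_{xz}-(|S|-p)$. Since $1\le|S|-p\le |S|\le n/2$, we have $0\le h\le\lfloor n/2\rfloor\le n-|S|$. Define $P^\star_{-S}$ by letting $h$ outsiders report $x,z,y$ and the others report $z,x,y$. There are at least $\lceil n/2\rceil$ outsiders, so $y$ is rejected whatever $S$ reports.

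At $(P_S,P^\star_{-S})$, only $p<\ell_x$ agents rank $x$ last, and exactly $q_{xz}$ agents prefer $x$ to $z$. The outcome is $x$. At $(P'_S,P^\star_{-S})$, alternative $z$ is not rejected, and at most $|S|-p'+h<q_{xz}$ agents prefer $x$ to $z$. The outcome is $z$, which hurts the member with preference $y,x,z$. Hence $g$ is group regret-free truth-telling.

If more than $2n/3$ agents rank $x$ first, then $x$ is not rejected and beats both rivals. So fewer than $n/3$ agents cannot veto $x$. For $m=3$ the rule is therefore onto, and hence efficient by Definition 1 with $S=N$. Anonymity is clear. If $\gcd(n,6)=1$, the three thresholds are equal and majority ties cannot occur, which gives neutrality for $m=3$. ∎

**Example 2.** Let $f$ be the rule in the example. Suppose that $S$ profitably moves from $P$ to $P'=(P'_S,P_{-S})$, and write $x=g(P)$ and $y=g(P')$. There are two cases.

1. **$f(P)=x$.** No alternative is unanimously preferred to $x$, so $S\ne N$. If $y=x$, then $f(P')=d$ and all agents truly prefer $d$ to $x$, which is impossible. So $y\ne x$. There is then a $P^\star_{-S}$ such that $g(P_S,P^\star_{-S})=x$ and some member ranks $g(P'_S,P^\star_{-S})$ below $x$. Indeed, take $P_{-S}$ if some member prefers $x$ to $y$, and use Theorem 1 otherwise. Let the outsiders rank $d$ last. Then $f$ agrees with $g$ at both profiles.

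2. **$f(P)=d$.** Then $f(P')=y$, and all members of $S$ rank $y$ above $d$ above $x$. Take $P^\star_{-S}$ from the proof above, and insert $d$ immediately above $x$. The number of outsiders reporting $z,d,x,y$ is $n-p-q_{xz}\ge n/6-1>0$. So truth-telling yields $d$ and the misreport yields $z$. This hurts the member whose preference is $y,d,x,z$. ∎

### A.2 Proof of Theorem 2

Suppose that $Y_0$ is a set of four alternatives, none of which can be vetoed by a coalition with at most $600m^3$ agents. We construct a partition forbidden by Lemma 2(3). When we apply (V), alternatives that are not mentioned are assigned the empty coalition, which cannot veto them.

#### Step 1: the choice of $D$

For each $e\in X\setminus Y_0$ in turn, try to pick, one at a time, 16 coalitions that can veto $e$. Each must have at most $4m^2$ agents and be disjoint from all coalitions picked earlier. There are two cases.

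- **Case A: the process is completed.** This includes $m=4$. Set $Y=Y_0$, $E=X\setminus Y_0$, $H=\emptyset$, $q=4m^3$ and $\beta=600m^3$. Taking unions, we obtain pairwise disjoint coalitions $U_1,\dots,U_{16}$, each of which has at most $q$ agents and can veto $E$.

- **Case B: the process gets stuck at some $e$.** Let $H$ be the union of the coalitions picked so far, so that $|H|\le64m^3$. Set $Y=Y_0\cup\{e\}$, $E=\emptyset$, $U_1=\dots=U_{16}=\emptyset$, $q=0$ and $\beta=4m^2$.

In both cases,
$$\text{no subset of }N\setminus H\text{ with at most }\beta\text{ agents can veto a member of }Y.\tag{1}$$

Consider the coalitions that are disjoint from $H$, are disjoint from at least one $U_j$, and can veto some member of $Y$. One of them is $N\setminus(H\cup U_1)$: apply (V), assigning this set and its complement to two members of $Y_0$. Let $Z_0$ be such a coalition of minimum size, and let $d\in Y$ be an alternative it can veto. By (1), $|Z_0|>\beta$.

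Set
$$D=E\cup\{d\},\qquad C=X\setminus D,\qquad t=|C|,\qquad s=17q+m.$$
The coalition $Z_1=Z_0\cup U_1\cup\dots\cup U_{16}$ is disjoint from $H$ and can veto $D$. We have $t=3$ in Case A and $t=m-1\geq4$ in Case B. In both cases,
$$4(t-1)s+2m\le\beta.\tag{2}$$

Write $Y\setminus\{d\}=\{a,b,c,a'\}$ with $b\in Y_0$. Here $a'=a$ in Case A, and the four are distinct in Case B. Arrange $C$ in a cycle in which $a,b,c,a'$ are consecutive. Call $\{a,b\}$, $\{b,c\}$ and $\{c,a'\}$ the *main pairs*.

#### Step 2: layouts and reserves

A **layout** is a partition of $N$ into coalitions $(A_y)_{y\in C}$ and a *remainder* $Z$, such that no $A_y$ can veto $y$. By (V), $Z$ can veto $d$, so it is nonempty.

A set $K\subseteq Z$ is a **reserve** if, for each main pair $\{x,y\}$, the coalition
$$R=K\cup\bigcup_{z\in C\setminus\{x,y\}}A_z$$
can veto $C\setminus\{x,y\}$, and both $R\cup A_x$ and $R\cup A_y$ can veto $X\setminus\{x,y\}$.

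An *arc* is an ordered pair $(y,x)$ of neighbors in the cycle. Each arc belongs to one of the two orientations of the cycle. A set $p\subseteq Z$ **wins** $(y,x)$ if $A_y\cup p$ defends $x$ against $y$. Supersets of winning sets win. The three parts of Lemma 2 give the following.

- **(a)** The empty set wins no arc.
- **(b)** If $Z$ is divided among the arcs of one orientation, some arc is won by its share.
- **(c)** If disjoint sets $p$ and $p'$ win the two opposite arcs of a main pair, then $Z\setminus(p\cup p')$ contains no reserve.

Let $e_1,e_2,e_3$ be the arcs of the main pairs in one orientation, listed in any order. Let $\bar e_1,\bar e_2,\bar e_3$ be their opposites. When we apply (b), arcs that are not mentioned receive the empty set.

**Claim 1.** *If $K$ is a reserve, there is $i\in Z$ such that $K\cup\{i\}$ wins $e_1$ or $\bar e_1$.*

Suppose not. Then $K$ wins neither arc. Let $W=Z\setminus K$, and let $p$ be a maximal subset of $W$ that does not win $e_2$. Giving $K$ to $e_1$ and $W$ to $e_2$ shows, by (b), that $p\ne W$. Pick $i\in W\setminus p$ and set $p'=W\setminus(p\cup\{i\})$.

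By maximality, $p\cup\{i\}$ wins $e_2$. Giving $K\cup\{i\}$, $p$ and $p'$ to $e_1$, $e_2$ and $e_3$ shows that $p'$ wins $e_3$. By (c), $p'$ does not win $\bar e_2$, and $p\cup\{i\}$ does not win $\bar e_3$. Giving $K$, $p'$ and $p\cup\{i\}$ to $\bar e_1$, $\bar e_2$ and $\bar e_3$ now contradicts (b). This proves the claim.

**Claim 2.** *If $p$ wins $e_1$ and $K$ is a reserve disjoint from $p$, then $p\cup K$ wins both $\bar e_2$ and $\bar e_3$.*

By (c), $Z\setminus(p\cup K)$ does not win $\bar e_1$. Give this set to $\bar e_1$, give $p\cup K$ to either $\bar e_2$ or $\bar e_3$, and apply (b). This proves the claim.

#### Step 3: the first layout

Go through the alternatives $y\in C$, starting with $b$ and ending with $a$. Among the agents outside $Z_1$ who have not yet been used, let $A_y$ be a maximal coalition that cannot veto $y$. Since $b\in Y_0$, the set $H$ cannot veto $b$, so we may and do take $A_b\supseteq H$.

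Fewer than $t$ agents outside $Z_1$ remain unused. Otherwise we could add a different unused agent to each $A_y$, obtaining disjoint coalitions that together veto $C$, while $Z_1$ vetoes $D$. This would veto all of $X$. So the remainder $Z$ of this layout satisfies
$$Z\supseteq Z_1,\qquad Z\cap H=\emptyset,\qquad \beta<|Z|<|Z_0|+16q+m .$$

By (2), we can choose $4(t-1)$ pairwise disjoint subsets of $Z$ with $s$ agents each, which we call **blocks**. In Case A there are eight blocks, and we choose them so that each contains two of the sets $U_j$.

Let $B$ be a block. Let $U$ be one of its two sets $U_j$ in Case A, and let $U=\emptyset$ in Case B. Set $B'=B\setminus U$, so that $|B'|\ge16q+m$. Then $Z\setminus B'$ is smaller than $Z_0$, and it is disjoint from $H$ and from some $U_j$. By the choice of $Z_0$,
$$Z\setminus B'\text{ cannot veto any member of }Y.\tag{3}$$

We apply (V) twice, leaving each other $A_z$ assigned to $z$. Assigning $Z\setminus B'$ to $d$ and $A_y\cup B'$ to $y$ gives
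$$A_y\cup B\text{ can veto }y,\quad\text{for each }y\in C.\tag{4}$$
For $y\in Y\setminus\{d\}$, assigning $Z\setminus B'$ to $y$ and $A_y\cup B'$ to $d$ shows that $A_y\cup B'$ can veto $d$. Since $U$ can veto $E$,
$$A_y\cup B\text{ can veto }D,\quad\text{for each }y\in Y\setminus\{d\}.\tag{5}$$

By (4) and (5), any union of $t-1$ blocks is a reserve. Indeed, use one block for each $z\in C\setminus\{x,y\}$, and use the last block with $A_x$ or $A_y$ to veto $D$. We thus have four disjoint reserves $K_1,\dots,K_4$.

By Claim 1, some $K_1\cup\{i\}$ wins an arc $e_1$ of the pair $\{a,b\}$. Relabel the other reserves so that $i\notin K_2\cup K_3$. Let $e_2$ and $e_3$ be the arcs of $\{b,c\}$ and $\{c,a'\}$ with the same orientation as $e_1$. By Claim 2, $K_1\cup\{i\}\cup K_2$ wins $\bar e_2$ and $\bar e_3$. Applying Claim 2 to $\bar e_3$, we find that
$$J=K_1\cup K_2\cup K_3\cup\{i\}$$
wins $e_2$. Hence **$J$ wins both arcs of $\{b,c\}$.**

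The reserve $K_4$ contains at least two blocks. From now on, let $B$ be one of them that does not contain $i$. Then $B\cap J=\emptyset$.

#### Step 4: the second layout

By (3), $Z\setminus B$ cannot veto $a$. Let $A'_a$ be maximal among the coalitions that cannot veto $a$ and satisfy
$$Z\setminus B\subseteq A'_a\subseteq(Z\setminus B)\cup A_a .$$
Replace $A_a$ by $A'_a$ and keep the other $A_y$. This gives a second layout, with remainder $B\cup M$, where $M=A_a\setminus A'_a$. This remainder can veto $d$ and is disjoint from $H$. So (1) and (2) give $|M|>2m$.

Adding any agent of $M$ to $A'_a$ lets it veto $a$, by maximality. Adding any agent of $M$ to $A_y$, for $y\in C\setminus\{a\}$, lets it veto $y$, because the agents of $A_a$ were still unused when $A_y$ was chosen.

Pick $F\subseteq M$ with $|F|=t-2$. Then $B\cup F$ is a reserve in the second layout. Indeed, for a main pair $\{x,y\}$, the agents of $F$ complete the vetoes of the alternatives in $C\setminus\{x,y\}$. The block $B$, together with the coalition assigned to $x$ or to $y$, can veto $D$. This follows from (5), except for $A'_a$, where it follows from $A'_a\cup B\supseteq Z_1$.

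By Claim 1, there is $i'\in B\cup M$ such that $J'=B\cup F\cup\{i'\}$ wins an arc of $\{b,c\}$. Since $J\subseteq Z\setminus B$, the sets $J$ and $J'$ are disjoint.

#### Step 5: the contradiction

The coalitions $A_b$ and $A_c$ are the same in both layouts. So we can write $\{b,c\}=\{x,y\}$ in such a way that
$$O=A_y\cup J\ \text{ defends }x\text{ against }y,\qquad O'=A_x\cup J'\ \text{ defends }y\text{ against }x .$$
These coalitions are disjoint. Each contains a block, so by (5) each can veto $D$. To contradict Lemma 2(3), it remains to show that $R=N\setminus(O\cup O')$ can veto $C\setminus\{b,c\}$.

Pick $F'\subseteq M\setminus J'$ with $|F'|=t-3$. By Step 4, the coalitions $A_z$ with $z\in C\setminus\{a,b,c\}$, together with $F'$, can veto $C\setminus\{a,b,c\}$.

The set $I=J\cup J'\cup F'$ is contained in $A_a\cup Z$, so it is disjoint from $H$. It has at most $4(t-1)s+2m$ agents. By (1) and (2), it cannot veto $d$. Apply (V), assigning $I$ to $d$, $(A_a\cup Z)\setminus I$ to $a$, and $A_z$ to each other $z\in C$. It follows that $(A_a\cup Z)\setminus I$ can veto $a$.

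The vetoing coalitions found in the last two paragraphs are disjoint subsets of $R$. Hence $R$ can veto $C\setminus\{b,c\}$, which completes the proof. ∎

### A.3 Proof of Theorem 3

Let $k_x\ge1$ be the least size of a coalition that can veto $x$, and let $k(T)=\sum_{x\in T}k_x$. By anonymity, any $k(T)$ agents can veto $T$. Set $\Delta=k(X)-n$. Since $N$ cannot veto $X$, we have $\Delta\ge1$. By (V), $\sum_x(k_x-1)<n$, so $\Delta\le m-1$.

Fix $D$ such that $C=X\setminus D$ has $t\ge3$ elements. For distinct $x,y\in C$, let $\theta(y,x)$ be the least size of a coalition that defends $x$ against $y$. This is well defined, since $N$ is such a coalition by Lemma 1(1). By anonymity, every coalition of that size defends $x$ against $y$. By Lemma 2(1), $\theta(y,x)\ge k_y$.

By Lemma 2(3), at least one of the following holds:
$$\theta(y,x)+\theta(x,y)>n-k(C\setminus\{x,y\})=k_x+k_y+k(D)-\Delta,$$
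$$\max\{\theta(y,x),\theta(x,y)\}>n-k(X\setminus\{x,y\})=k_x+k_y-\Delta .$$
Write $\mu_{xy}=\min\{k(D),k_x,k_y\}$ and $[u]_+=\max\{u,0\}$. In either case,
$$\theta(y,x)+\theta(x,y)\ge k_x+k_y+[\mu_{xy}-\Delta+1]_+ .\tag{6}$$

Arrange $C$ in a cycle. By Lemma 2(2), $\sum_{y\in C}(\theta(y,y^+)-1)\le n-1$, and the same holds for the reverse orientation. Add these two inequalities, and use (6) and $n-k(C)=k(D)-\Delta$. We obtain
$$\sum_{y\in C}[\mu_{yy^+}-\Delta+1]_+\le2\bigl(k(D)-\Delta+1\bigr)+2(t-2).\tag{7}$$

**Part (1).** Label the alternatives so that $k_{x_1}\ge\dots\ge k_{x_m}$, and let $L=\{x_5,\dots,x_m\}$, which may be empty. Suppose that $k_{x_4}>7m$.

Let $D\subseteq L$ satisfy $k(D)\le k_{x_4}$, and take a cycle in which $x_1,x_2,x_3,x_4$ are consecutive. Three terms of (7) have $\mu_{yy^+}=k(D)$. Hence $k(D)-\Delta+1\le2(t-2)$, and so $k(D)<3m$.

This applies to every singleton in $L$. Now add the elements of $L$ one at a time. Each new total is below $6m<k_{x_4}$, and therefore below $3m$. Thus $k(L)<3m$.

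Finally, take $D=L\cup\{x_4\}$. Then $t=3$, and every $\mu_{yy^+}$ is at least $k_{x_4}$. By (7),
$$3(k_{x_4}-\Delta+1)\le2\bigl(k_{x_4}+k(L)-\Delta+1\bigr)+2 .$$
So $k_{x_4}\le2k(L)+\Delta+1<7m$, a contradiction.

**Part (2).** A neutral rule is onto, and all the numbers $k_x$ have a common value $\kappa$. Let $D$ be a singleton, so that $t=m-1\ge3$. Then (7) gives $(t-2)(\kappa-\Delta+1)\le2(t-2)$, so $\kappa\le\Delta+1\le m$. Therefore
$$n=m\kappa-\Delta\le(m-1)\kappa+1\le m^2-m+1. \qquad ∎$$
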